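# Stochastic Greedy with Linearly Many Queries and Nearly Optimal Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how reliably a fast randomized algorithm can maximize a monotone submodular function on $n$ elements under a cardinality constraint $k$. For every integer $\lambda\ge1$ we give a stochastic greedy algorithm that makes $O(\lambda n)$ value queries and, for every $\varepsilon\ge0$, returns a $(1-1/e-\varepsilon)$-approximation with probability at least $1-e^{-\lambda^2(1+\varepsilon k)}$. The algorithm does not depend on $\varepsilon$. The same technique strengthens the main theorem of Hassidim and Singer (2017): linearly many additional queries raise its ratio from about $1-e^{-\mu}$ to $1-1/e-\varepsilon$, and its exponent from order $\varepsilon^2k$ to order $\varepsilon k$. We also prove a lower bound for all algorithms with $O(n)$ queries. It shows that the exponent $\varepsilon k$ is optimal up to a factor $O(\log n)$ when $n\ge k^3$, $\varepsilon k\ge\ln^2n$ and $\varepsilon$ is small.

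## 1. Introduction

This paper concerns the probability that a fast algorithm for submodular maximization misses its approximation guarantee. Let $N$ be a set of $n$ elements, and for $f:2^N\to\mathbb R$ write $f_S(a)=f(S\cup\{a\})-f(S)$. The function is *monotone* if these marginal contributions are nonnegative, and *submodular* if
$$f_S(a)\ge f_T(a)\qquad\text{whenever }S\subseteq T\text{ and }a\notin T.$$
We assume $f(\emptyset)=0$, access $f$ through value queries, and compete with $\mathrm{OPT}=\max_{|S|\le k}f(S)$. Greedy reaches $(1-1/e)\mathrm{OPT}$ with $O(nk)$ queries (Nemhauser et al., 1978), and polynomially many queries cannot give a better constant (Nemhauser & Wolsey, 1978).

Sampling makes greedy much faster. STOCHASTIC-GREEDY obtains $1-1/e-\varepsilon$ in expectation with $O(n\log(1/\varepsilon))$ queries (Mirzasoleiman et al., 2015; Buchbinder et al., 2015). A recent algorithm obtains $1-1/e-O(\log k/\sqrt k)$ in expectation with $4n+1$ queries, even online (Abdi et al., 2026). Nearly linearly many queries are necessary (Peng & Rubinstein, 2025).

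Guarantees for an individual run have cost more. The best deterministic bound we know of is $O(n/\varepsilon)$ queries (Kuhnle, 2021; Li et al., 2022). Reducing a constant failure probability to $\delta$ by repetition multiplies the number of queries by $\log(1/\delta)$.

Hassidim & Singer (2017) proved an exponential tail bound for approximate greedy rules. Suppose each selected element has at least a $\xi$ fraction of the largest marginal contribution, where the $\xi\in[0,1]$ are i.i.d. with mean $\mu$. Their main theorem gives, for large enough $k$, the ratio $1-e^{-(1-\varepsilon)\mu}$ with failure probability $e^{-\mu\varepsilon^2k/2}$. (We quote the exponent from their introduction, which is the one the Chernoff bound yields. Their Theorem 2 prints $\varepsilon$ for $\varepsilon^2$.) Later work also makes assumptions on these fractions (Kaya et al., 2024).

Uniform sampling need not satisfy this hypothesis with a constant $\mu$. Contrary to a remark in their paper, the conclusion can fail as well: STOCHASTIC-GREEDY can return value zero with probability about $\varepsilon$, however large $k$ is (Claim 5). This leaves the following question.

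*How small can the failure probability be when the number of queries is linear and the ratio approaches $1-1/e$?*

### 1.1. Our results

- **Approximate greedy rules.** We compare each element proposed by a rule of mean $\mu$ with a small random sample, using $O(n\log(2/\mu))$ exact queries in total. The ratio becomes $1-1/e-\varepsilon$, whatever $\mu$ is, with failure probability at most $e^{-\mu\varepsilon k/4}$. The fractions $\xi$ need not be independent (Theorem 3). Some additional information is needed for this, since Hassidim and Singer show that the rule alone cannot beat $1-e^{-\mu}+o(1)$.

- **Linear query budgets.** Our main result uses only value queries. For every integer $\lambda\ge1$, an algorithm making at most $35\lambda n$ queries on every run satisfies
$$\Pr\big[f(S)<(1-1/e-\varepsilon)\mathrm{OPT}\big]\le e^{-\lambda^2(1+\varepsilon k)}$$
for all $k$ and all $\varepsilon\ge0$ (Theorem 4).

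- **A nearly tight lower bound.** For $\lambda\ge2$, every algorithm with $\lambda n$ queries fails on some instance with probability at least
$$\exp\big(-\lambda^{C}(\varepsilon k+\ln^2n)\ln n\big),$$
provided $\lambda^C(\varepsilon k+\ln^2n)\le k\le n^{1/3}$. Here $C$ is an absolute constant (Theorem 6). The logarithmic factors and the exact dependence on $\lambda$ remain open.

### 1.2. Applications

- **High confidence without repetition.** The ratio $1-1/e-\varepsilon$ is reached with probability $1-\delta$ using
$$O\left(n+n\sqrt{\frac{\ln(1/\delta)}{1+\varepsilon k}}\right)$$
queries. This is $O(n)$, with an absolute constant, whenever $\varepsilon k\ge\ln(1/\delta)$. Failure probability $e^{-k}$ costs $O(n/\sqrt\varepsilon)$ queries.

- **No loss in the ratio.** The ratio $1-1/e$ itself is reached with probability $1-1/n$ using $O(n\sqrt{\log n})$ queries. In contrast, for $k^3\le n\le k^{O(1)}$, reaching it with probability $1-e^{-\Omega(k)}$ requires $nk^{\Omega(1)}$ queries.

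### 1.3. Organization of the paper

Section 2 presents the algorithm and proves both upper bounds. Section 3 proves the lower bound and can be read independently.

## 2. Greedy with Proposals and Samples

We first analyze an algorithm that takes its proposals from an arbitrary rule, and then supply a rule that needs few queries.

### 2.1. Upper bound

In each step the algorithm chooses the best among one proposed element and a uniform sample. The proposal limits how much a single step can lose, and the sample removes the loss on average. The samples grow slowly toward the end of the run. Growing samples were used by Hashemi et al. (2022), with a different schedule, to identify an optimal set.

**Algorithm 1** PROPOSE-AND-SAMPLE

> **input** $k$, a parameter $c>0$, a proposal rule
> $S_0\leftarrow\emptyset$
> **for** $i=1,\dots,k-1$ **do**
> &emsp;obtain a proposal $p_i$ for $S_{i-1}$
> &emsp;$c_i\leftarrow c+\ln\frac{k}{k-i}$
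> &emsp;draw $1+\lceil 2c_in/k\rceil$ independent uniform elements of $N$
> &emsp;let $a_i$ maximize $f_{S_{i-1}}$ among $p_i$ and the draws
> &emsp;$S_i\leftarrow S_{i-1}\cup\{a_i\}$
> **end for**
> let $a_k$ maximize $f_{S_{k-1}}$ over $N$
> **output** $S=S_k=S_{k-1}\cup\{a_k\}$

Since $\sum_{i<k}\ln\frac k{k-i}=\ln(k^k/k!)\le k$, there are at most $2k+2(c+1)n$ draws. Apart from the work of the proposal rule, the algorithm therefore makes at most $(2c+6)n$ queries.

The output is optimal if $k=1$ or $\mathrm{OPT}=0$. We assume $2\le k\le n$ and, in the analysis only, scale $f$ so that $\mathrm{OPT}=1$. Fix an optimal set $O$ of size $k$, and put
$$D_i=1-f(S_i),\qquad g_i=f_{S_{i-1}}(a_i),\qquad M_i=\max_{a\in N}f_{S_{i-1}}(a),\qquad j_i=|S_i\cap O|.$$
Thus $I_i=j_i-j_{i-1}$ indicates that step $i$ adds a new optimal element. We define the weight, the target and the shortfall of step $i$ by
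$$w_i=\Big(1-\frac1k\Big)^{k-i},\qquad t_i=\frac{D_{i-1}}{k-j_{i-1}/2},\qquad X_i=w_i(t_i-g_i)-\frac{1-w_i}{8k}\,I_i.$$
Monotonicity and submodularity give
$$D_{i-1}\le\sum_{o\in O\setminus S_{i-1}}f_{S_{i-1}}(o),\tag{1}$$
and hence $t_i\le\min\{2/k,M_i\}$.

The last term of $X_i$ is a reward for selecting an optimal element. Such a selection shortens the sum in (1) in every later step, which lets us raise the later targets. The first lemma shows that the higher targets pay for the reward.

**Lemma 1.** *Let $\alpha>0$. Suppose that $\mathbb E[e^{\alpha kX_i}\mid\text{steps }1,\dots,i-1]\le1$ for every $i$. Then for all $\varepsilon\ge0$,*
$$\Pr[f(S)<1-1/e-\varepsilon]\le e^{-\alpha(\varepsilon k+1/7)}.$$

*Proof.* Unrolling $D_i=(1-1/k)D_{i-1}+(D_{i-1}/k-g_i)$ gives
$$D_k=\Big(1-\frac1k\Big)^k+\sum_{i=1}^kw_i\Big(\frac{D_{i-1}}k-g_i\Big).\tag{2}$$
Consider a run with $D_k>1/e+\varepsilon$. Every $D_i$ then exceeds $1/4$, so
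$$t_i-\frac{D_{i-1}}k\ge\frac{D_{i-1}\,j_{i-1}}{2k^2}\ge\frac{j_{i-1}}{8k^2}.$$
Summing a geometric series,
$$\sum_i\frac{w_i\,j_{i-1}}k=\sum_lI_l\sum_{i>l}\frac{w_i}k=\sum_l(1-w_l)I_l.$$
Substituting into (2) yields $D_k\le(1-1/k)^k+\sum_iX_i$. For $k\ge2$,
$$\Big(1-\frac1k\Big)^k\le e^{-1-1/(2k)}\le\frac1e-\frac1{e(2k+1)}\le\frac1e-\frac1{7k}.$$
So the run has $\sum_iX_i>\varepsilon+1/(7k)$. The hypothesis gives $\mathbb E[e^{\alpha k\sum_iX_i}]\le1$, and Markov's inequality completes the proof. □

The next lemma verifies the hypothesis for a step whose proposal is good enough. The reward offsets the event that the sample misses every useful optimal element.

**Lemma 2.** *Let $\alpha,h>0$ satisfy $c\ge\alpha kh+\ln(1+16/\alpha)$. Condition on the first $i-1$ steps and, if $i<k$, on a proposal with*
$$f_{S_{i-1}}(p_i)\ge\min\{2/k,\;M_i-h\}.$$
*Then $\mathbb E[e^{\alpha kX_i}]\le1$.*

*Proof.* If $i=k$, or if the proposal contributes at least $2/k$, then $g_i\ge t_i$ and $X_i\le0$. We may therefore assume that $i<k$ and $f_{S_{i-1}}(p_i)\ge M_i-h$.

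Condition further on the position and identity of the best draw outside $O$, with ties broken by position, or on there being no such draw. The other draws remain independent, and each is uniform on a set containing $O$. Put $k'=k-j_{i-1}/2\ge k/2$. Then for every $Q\subseteq O$,
$$\Pr[\text{no draw lies in }Q]\le(1-|Q|/n)^{2c_in/k}\le e^{-c_i|Q|/k'}.\tag{3}$$

Let $Z\ge0$ be the largest marginal contribution among $p_i$ and the draws outside $O$. It is fixed by the conditioning. For $o\in O\setminus S_{i-1}$ let
$$y_o=\max\{f_{S_{i-1}}(o)-Z,\,0\}/h\in[0,1],$$
and let $Y$ be the largest $y_o$ of a drawn element, or $0$ if there is none. Then $g_i=Z+hY$, and $Y>0$ implies $I_i=1$.

For $u\in[0,1]$ put $q(u)=|\{o:y_o>u\}|/k'$. Since $|O\setminus S_{i-1}|\le k'$, we have $q(u)\in[0,1]$, and (1) gives $t_i\le Z+h\int_0^1q(u)\,du$. With $b=\alpha khw_i$ and $\kappa=\alpha(1-w_i)/8$, it follows that
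$$\alpha kX_i\le\int_0^1\Big(b\,q(u)-(b+\kappa)\mathbf 1[Y>u]\Big)du.$$
By Jensen's inequality over $u$ and by (3), $\mathbb E[e^{\alpha kX_i}]\le\int_0^1\psi(q(u))\,du$, where
$$\psi(q)=(1-e^{-b-\kappa})\,e^{(b-c_i)q}+e^{-b-\kappa}\,e^{bq}.$$

The function $\psi$ is convex and $\psi(0)=1$, so it suffices to show $\psi(1)\le1$. From $1-w_i\ge1-e^{-(k-i)/k}\ge\frac{k-i}{2k}$ we get $1+1/\kappa\le(1+16/\alpha)\frac k{k-i}$. Hence $c_i\ge b+\ln(1+1/\kappa)$, and
$$\psi(1)\le e^{b-c_i}+e^{-\kappa}\le\frac\kappa{1+\kappa}+\frac1{1+\kappa}=1.\qquad\square$$

We first apply the two lemmas to the rules studied by Hassidim and Singer.

**Theorem 3.** *Suppose that $f_{S_{i-1}}(p_i)\ge\xi_iM_i$, where $\xi_i\in[0,1]$ has conditional mean at least $\mu>0$ given the previous steps. With $c=1+\ln(1+64/\mu)$, Algorithm 1 makes $O(n\log(2/\mu))$ queries, and for every $\varepsilon\ge0$,*
$$\Pr\big[f(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}\big]\ge1-e^{-\mu\varepsilon k/4}.$$

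*Proof.* Take $\alpha=\mu/4$ and $h=1/(\alpha k)$, and condition on the first $i-1$ steps. If $i=k$ or $M_i\le h$, Lemma 2 applies whatever the proposal is.

Otherwise $\alpha kg_i\ge\xi_i$ and $\alpha kt_i\le\mu/2$, so $\alpha kX_i\le w_i(\mu/2-\xi_i)$. Using $w_i\le1$, Jensen's inequality, and $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we get
$$\mathbb E[e^{\alpha kX_i}]\le\big(e^{\mu/2}(1-\mu/2)\big)^{w_i}\le1.$$
Lemma 1 now gives the claim. □

### 2.2. Proposals from thresholds

Lemma 2 allows $\alpha$ to be of order $c/(kh)$. With $O(\lambda n)$ queries we can make $c$ of order $\lambda$ and also make $kh$ of order $1/\lambda$, which gives $\alpha$ of order $\lambda^2$. The proposals come from the decreasing thresholds of Badanidiyuru & Vondrák (2014), started from the estimate of OPT due to Kuhnle (2021) and Li et al. (2022).

**Estimating the optimum.** Start from $A=\emptyset$ and pass once over $N$, adding $a$ whenever $f_A(a)\ge f(A)/k$. For the final set $A$, let $\Gamma=f(A)/2$. We recall why
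$$\Gamma\le\mathrm{OPT}\le4\Gamma.$$
Every element contributes at most $f(A)/k$ to the final $A$, so $\mathrm{OPT}\le2f(A)$. If $|A|\le k$, the other inequality is immediate. Otherwise let $A'$ consist of the last $k$ elements added. Then $f(A)\ge(1+1/k)^kf(A\setminus A')\ge2f(A\setminus A')$, so $\mathrm{OPT}\ge f(A')\ge f(A)-f(A\setminus A')\ge\Gamma$.

**The threshold rule.** Let $h=\Gamma/(\lambda k)$. List the pairs $(\tau,a)$, where $\tau$ runs through $8\lambda h,(8\lambda-1)h,\dots,0$ and, for each $\tau$, the element $a$ runs through $N$. A single cursor moves along this list during the whole run. To make a proposal for a set $S$, advance the cursor until its pair satisfies $a\notin S$ and $f_S(a)\ge\tau$. Propose $a$ and leave the cursor on this pair, to be tested again in the next step.

At threshold $0$ the cursor passes only elements already in the solution, so a proposal always exists.

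**Theorem 4.** *Let $\lambda\ge1$ be an integer. Algorithm 1 with the threshold rule and $c=7\lambda+2$ makes at most $35\lambda n$ queries. For every monotone submodular $f$, every $k\le n$ and every $\varepsilon\ge0$,*
$$\Pr\big[f(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}\big]\ge1-e^{-\lambda^2(1+\varepsilon k)}.$$
*In addition, $f(S)\ge(1-1/e-1/\lambda)\mathrm{OPT}$ on every run.*

*Proof.* The estimate takes $n$ queries. Every test of a pair either advances the cursor or produces a proposal, so there are at most $(8\lambda+1)n+k$ tests. Adding $(2c+6)n$ gives at most $(22\lambda+13)n\le35\lambda n$ queries.

A proposal made at the first threshold contributes at least $8\Gamma/k\ge2/k$. Suppose a proposal is made at a later threshold $\tau$. Every element outside $S_{i-1}$ failed its test at threshold $\tau+h$ against a subset of $S_{i-1}$. By submodularity $M_i\le\tau+h$, so the proposal contributes at least $M_i-h$.

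Take $\alpha=7\lambda^2$. Since $kh\le1/\lambda$, we have $\alpha kh+\ln(1+16/\alpha)\le7\lambda+2$. Lemmas 1 and 2 bound the failure probability by $e^{-\lambda^2(1+7\varepsilon k)}$.

Finally, $g_i\ge D_{i-1}/k-h$ in every step, so (2) gives $D_k\le1/e+1/\lambda$. □

### 2.3. Sampling alone fails with constant probability

**Claim 5.** *Fix $\varepsilon\in(0,1)$ and let $k$ and $n/k$ tend to infinity. On a modular function with $\mathrm{OPT}=1$, STOCHASTIC-GREEDY with sample size $s=\lceil\frac nk\ln\frac1\varepsilon\rceil$ returns value $0$ with probability at least $\varepsilon-o(1)$.*

*Proof.* Give one element value $1$ and all others value $0$. Each step samples from at least $n-k$ unselected elements and selects one of those sampled. The valuable element is therefore never sampled with probability at least $(1-\frac s{n-k})^k=\varepsilon-o(1)$. □

## 3. Nearly Tight Lower Bound

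We now consider arbitrary algorithms. They may query sets of any size, adaptively, and they receive exact real values.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\lambda\ge2$, $k\ge2$ and $\varepsilon\ge0$ satisfy $\lambda^C(\varepsilon k+\ln^2n)\le k\le n^{1/3}$. For every randomized algorithm that makes at most $\lambda n$ queries and returns a set $S$ of size at most $k$, there is a monotone submodular function on $n$ elements such that*
$$\Pr\big[f(S)<(1-1/e-\varepsilon)\mathrm{OPT}\big]\ge\exp\big(-\lambda^C(\varepsilon k+\ln^2n)\ln n\big).$$

A small part of the instance contains a chain of $O(\lambda)$ layers, and a solution is penalized unless it makes use of the last layer. Each layer is a Gaussian vector. With small but controlled probability, each layer withstands $\Omega(n)$ queries, and the algorithm runs out of queries before it can use the last one.

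The chain of penalties is adapted from the adaptivity lower bound of Li et al. (2020), which builds on Balkanski & Singer (2018). The optimum is hidden by smoothing, in the spirit of Vondrák (2013).

### 3.1. The hard functions

**The penalty.** Let $r=\lceil40\lambda\rceil$ and $\Delta=1/(4r^2)$. Fix a smooth function $H:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $z=(z_0,\dots,z_r)$ define
$$\pi(z)=\rho\,H\Big(\frac{z_0/r-z_1}\Delta\Big)+\rho\sum_{j=2}^rH\Big(\frac{z_{j-1}-z_j}\Delta\Big),\qquad E(z)=e^{-z_0}(1+\pi(z)),$$
where $\rho>0$ is chosen next.

Call $a\in\mathbb R^{r+1}$ *admissible* if $a_0=1$ and $|a_j|\le2$ for all $j$, and write $\partial_a$ for the derivative in direction $a$. The derivatives of $\pi$ of orders $0$ to $3$ in admissible directions are $O(\rho r^7)$. We take $\rho=\rho_0r^{-7}$, where the absolute constant $\rho_0\le1$ is small enough that all of them are at most $1/16$ in absolute value. The product rule then gives, for $0\le l\le3$ and admissible $a^1,\dots,a^l$,
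$$\tfrac12e^{-z_0}\le(-1)^l\,\partial_{a^1}\cdots\partial_{a^l}E(z)\le\tfrac32e^{-z_0}.\tag{4}$$
The penalty is constant in the direction $u=(1,1/r,\dots,1/r)$, so $\partial_uE=-E$.

**Parameters.** Set
$$\theta=\frac1{\lceil32/\rho\rceil},\qquad\nu=\theta^2,\qquad\eta=\theta^{25},\qquad\sigma=\frac{\nu}{\sqrt{6\ln n}},$$
$$\ell=r\lceil\varepsilon k+\ln^2n\rceil,\qquad K=\frac\ell\eta,\qquad M=\frac K\theta,\qquad m=\frac{6M}\eta.$$
The numbers $K$, $M$, $m$ and $(1-\theta)K/r$ are integers. Both $r$ and $1/\theta$ are $\lambda^{O(1)}$. By taking $C$ large, we may therefore assume that $64rm/\nu^2\le k$, that $\varepsilon\le1/2$, and that $k$ exceeds any fixed constant.

Split $N$ into parts $N_1,N_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. The hard function has the form
$$f(S)=f_1(S\cap N_1)+f_2(S\cap N_2).$$

**Lemma 7.** *Assign an admissible vector to each element of $N_1$, and let $z(S)$ be the sum of the vectors of $S$ divided by $K$. Let $O_1\subseteq N_1$ be such that $(u-z(O_1))/\theta$ is admissible. Then there is a monotone submodular $f_1$ with $f_1(\emptyset)=0$ and $f_1(O_1)\ge(1-3\theta)K$, such that*
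$$f_1(S)=K\min\{1-E(z(S)),\,1-\theta\}\quad\text{whenever }|S\cap O_1|\le\ell\text{ or }|S|>M.$$

*Proof.* Let $\gamma=1/25$. Put $\omega(s)=1$ for $s\le\eta$ and $\omega(s)=1/\cosh(\gamma\ln(s/\eta))$ for $s\ge\eta$. This function is nonincreasing and has a Lipschitz derivative. For $s>\eta$, differentiation gives
$$s|\omega'|\le\gamma\omega,\qquad s^2|\omega''|\le2\gamma\omega.$$
Also $\omega(s)\le2(\eta/s)^\gamma$.

Let $\mathcal C$ be the convex cone of nonnegative multiples of admissible vectors. For $x\in\mathbb R^{r+1}$ and $y\in\mathcal C\cap(u-\mathcal C)$, write $s=y_0\in[0,1]$ and define
$$L(x,y)=E(x)+\partial_yE(x)=-\partial_{u-y}E(x),$$
$$R(x,y)=\omega(s)E(x+y)+(1-\omega(s))L(x,y).$$
Below, $\partial_a$ acts on $x$ and $\partial'_a$ acts on $y$. We claim that in admissible directions $a,b$, the first derivatives of $R$ are nonpositive and its second derivatives are nonnegative.

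The function $E(x+y)$ has these signs by (4). So does $L$. For derivatives in $x$ alone this follows from (4) and $u-y\in\mathcal C$, and for the others it follows from $\partial'_aL=\partial_aE(x)$.

It remains to control the terms in which $\omega$ is differentiated. They involve
$$G=E(x+y)-L(x,y)=\int_0^1(1-\tau)\,(\partial_y\partial_yE)(x+\tau y)\,d\tau.$$
By (4) and the identity $\partial'_aG=\partial_aE(x+y)-\partial_aE(x)$,
$$0\le G\le\tfrac34s^2e^{-x_0},\qquad\partial_aG\le0,\qquad0\le\partial'_aG\le\tfrac32se^{-x_0}.$$
The extra term in $\partial'_aR$ is $\omega'G\le0$, and the extra term in $\partial_b\partial'_aR$ is $\omega'\partial_bG\ge0$. Finally, for $s\ne\eta$,
$$\begin{aligned}\partial'_a\partial'_bR&=\omega\,\partial_a\partial_bE(x+y)+\omega'(\partial'_aG+\partial'_bG)+\omega''G\\&\ge\omega e^{-x_0}\Big(\frac1{2e}-3\gamma-\frac32\gamma\Big)>0.\end{aligned}$$
This proves the claim.

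The domain of $R$ is convex and contains $(z(S\setminus O_1),z(S\cap O_1))$ for every $S\subseteq N_1$. Integrating the derivative inequalities shows that $1-R$, evaluated at this point, is a monotone submodular function of $S$. Truncation preserves both properties, so we may take
$$f_1(S)=K\min\{1-R(z(S\setminus O_1),z(S\cap O_1)),\,1-\theta\}.$$

If $|S\cap O_1|\le\ell$, then $\omega=1$ and $R=E(z(S))$. In particular $f_1(\emptyset)=0$. If $|S|>M$, then $G\ge0$ gives $R\le E(z(S))\le\frac32e^{-1/\theta}\le\theta$, so both minima equal $1-\theta$.

For $S=O_1$ we have $x=0$ and $s=1-\theta$. As $\pi$ vanishes near $0$, $L=1-s=\theta$. Hence $R=L+\omega G\le\theta+2\eta^\gamma=3\theta$. □

**The remaining budget.** On $N_2$ we use a version of the instance of Nemhauser & Wolsey (1978). Let $O_2\subseteq N_2$ have size $k_2=k-K$. Let $\varphi(y)$ equal $e^{-y}$ for $y\le\ell/k_2$ and follow the tangent line from there on. On $[0,1]$ this function is nonnegative, decreasing, convex and at most $e^{-y}$, and $\varphi(1)\le\ell/k_2$. Therefore
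$$f_2(S)=\min\Big\{k_2-k_2\,e^{-|S\setminus O_2|/k_2}\,\varphi\Big(\frac{|S\cap O_2|}{k_2}\Big),\;k_2-\ell\Big\}$$
is monotone and submodular, and $f_2(O_2)=k_2-\ell$. Whenever $|S\cap O_2|\le\ell$ or $|S|>k\ln k$, it agrees with
$$\bar f_2(S)=\min\{k_2(1-e^{-|S|/k_2}),\;k_2-\ell\}.$$
The set $O_1\cup O_2$ is feasible and $\ell\le\theta K$, so
$$\mathrm{OPT}\ge k-4\theta K\ge k-\rho K/8.\tag{5}$$

**The distribution.** Draw vectors $W_1,\dots,W_r\in\mathbb R^{N_1}$ with independent $\mathcal N(0,\sigma^2)$ entries, and assign to $e\in N_1$ the vector $(1,W_1(e),\dots,W_r(e))$. Consider the disjoint sets
$$P_j=\{e:\ |W_j(e)-1|\le2\nu\text{ and }|W_i(e)|\le2\nu\text{ for all }i\ne j\}.$$
Call the draw *valid* if all entries lie in $[-2,2]$ and $|P_j|\ge m$ for every $j$. For an invalid draw let $f=0$.

For a valid draw, form $O_1$ by independently taking a uniformly random subset of size $(1-\theta)K/r$ from each $P_j$. Choose $O_2$ uniformly as well. Then $z_0(O_1)=1-\theta$ and $|z_j(O_1)-(1-\theta)/r|\le2\theta^2$ for $j\ge1$. So Lemma 7 applies, and $f$ is defined.

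### 3.2. A perturbation that the queries do not see

Valid draws are rare. We obtain them from typical draws by adding a short vector that leaves the answers unchanged. The vector is built by freezing coordinates, as in Beck & Fiala (1981). Write $v(S)=\sum_{e\in S}v_e$.

**Lemma 8.** *Let $\mathcal A$ be a family of at most $n_1/8$ subsets of $N_1$. Let $\mathcal B$ be a family of at most $n_1^2$ subsets of $N_1$, each of size at most $M$. Then some $v\in[-1,1]^{N_1}$ has at least $m$ entries equal to $1$ and satisfies*
$$\|v\|_2^2\le4m,\qquad v(S)=0\ \ (S\in\mathcal A),\qquad|v(S)|\le5\sqrt M\ln n\ \ (S\in\mathcal B).$$

*Proof.* Our parameters satisfy $m\le\sqrt{n_1}/8$. Start from $v=0$, and call a coordinate *frozen* if its value is $\pm1$. Repeat the following step while fewer than $2m$ coordinates are frozen.

Let $\Pi$ be the orthogonal projection onto the space of vectors that are orthogonal to $v$, vanish on the frozen coordinates, and sum to zero on each set of $\mathcal A$. This space has codimension $\sum_e(1-\Pi_{ee})\le n_1/8+2m\le n_1/4$. Hence at least $n_1/2$ coordinates have $\Pi_{ee}\ge1/2$. Choose one such $e$ uniformly, and let $d=\pm\Pi\mathbf 1_e/\Pi_{ee}$, with the sign chosen so that $d_ev_e\ge0$. Move $v$ along $d$ until a new coordinate freezes.

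Since $|d_e|=1$, the step adds $\tau d$ for some $\tau\in[0,1]$. Since $d\perp v$, it increases $\|v\|_2^2$ by at most $\|d\|_2^2=1/\Pi_{ee}\le2$. There are at most $2m$ steps, so $\|v\|_2^2\le4m$ at the end. The constraints from $\mathcal A$ hold throughout.

Now fix $S\in\mathcal B$ and put $U=|d(S)|/\sqrt{2M}$, which lies in $[0,1]$ by Cauchy–Schwarz. As $d(S)=\pm(\Pi\mathbf 1_S)_e/\Pi_{ee}$, conditionally on the earlier steps we have
$$\mathbb E[d(S)^2]\le8\|\Pi\mathbf 1_S\|_2^2/n_1\le8M/n_1.$$
So $\mathbb E[U]\le2/\sqrt{n_1}$ and $\mathbb E[e^U]\le1+2\mathbb E[U]\le e^{4/\sqrt{n_1}}$. The sum of $U$ over all steps thus has exponential moment at most $e^{8m/\sqrt{n_1}}<3$, and it exceeds $3\ln n_1$ with probability less than $3/n_1^3$.

By a union bound, some outcome has $|v(S)|\le3\sqrt{2M}\ln n_1$ for all $S\in\mathcal B$. For this outcome, either $v$ or $-v$ has at least $m$ entries equal to $1$. □

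### 3.3. Proof of Theorem 6

The distribution of $f$ does not depend on the algorithm. By averaging, it suffices to bound the failure probability of a deterministic algorithm on this distribution.

Pad its queries so that they form $r$ phases of $\lfloor n_1/16\rfloor$ queries each, with the output as the last query. This is possible because $r\lfloor n_1/16\rfloor\ge\lambda n+1$, and the total is at most $n_1^2$. Extend the algorithm arbitrarily to answer sequences that no function produces.

For $S\subseteq N$, we write $z(S)$ and $W_j(S)$ for their values on $S\cap N_1$. We call $S$ *small* if $|S\cap N_1|\le M$.

**A simulated run.** Let $z^{(i)}(S)$ be $z(S)$ with its coordinates $j>i$ set to zero. Answer each query of phase $i$ by
$$F_i(S)=K\min\{1-E(z^{(i)}(S)),\,1-\theta\}+\bar f_2(S\cap N_2).$$
This run is defined for every draw, valid or not, and it does not involve $O_1$ or $O_2$. Its first $i$ phases depend only on $W_1,\dots,W_i$. Phase $i$ depends on $W_i$ only through the sums $W_i(S)$ over its own queries.

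**One layer per phase.** We define events $\mathcal E_1,\dots,\mathcal E_r$ in turn. The event $\mathcal E_i$ depends on $W_1,\dots,W_i$ and states that $\|W_i-v_i\|_\infty\le\nu$, where $v_i$ is chosen as follows.

Fix $W_1,\dots,W_{i-1}$ for which the earlier events hold. Call $e$ *used* if $|W_j(e)|>2\nu$ for some $j<i$. This forces $|v_j(e)|>\nu$, so at most $4rm/\nu^2\le n_1/16$ elements are used. For each possible query sequence $Q$ of phase $i$, fix a vector $v_Q$ given by Lemma 8 for the following families, with all sets restricted to $N_1$:

- $\mathcal A$ consists of the sets in $Q$ and the singletons of the used elements;
- $\mathcal B$ consists of the small queries of the earlier phases.

Let $v_i=v_Q$ for the sequence $Q$ that actually occurs. We claim that
$$\Pr[\mathcal E_i\mid W_1,\dots,W_{i-1}]\ge\tfrac14e^{-2m/\sigma^2}.\tag{6}$$
The argument uses a reflection and a translation within the kernel of the queries. Related reflection arguments bound failure probabilities in sparse recovery (Gilbert et al., 2013).

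Let $\Omega_Q$ be the set of values of $W_i$ that produce $Q$. These finitely many sets partition $\mathbb R^{N_1}$. Adding a multiple of $v_Q$ changes none of the answers to $Q$, so it preserves $\Omega_Q$. In particular, reflection in $v_Q^\perp$ preserves both $\Omega_Q$ and the Gaussian measure. Hence at least half the measure of $\Omega_Q$ lies in $\{w:\langle w,v_Q\rangle\le0\}$. Also $\Pr[\|W_i\|_\infty>\nu]\le2n^{-2}\le1/4$. The sets
$$\Omega'_Q=\{w\in\Omega_Q:\ \langle w,v_Q\rangle\le0,\ \|w\|_\infty\le\nu\}$$
therefore have total measure at least $1/4$.

On $\Omega'_Q$ we have $\|w+v_Q\|_2^2\le\|w\|_2^2+4m$, so translating $\Omega'_Q$ by $v_Q$ multiplies its measure by at least $e^{-2m/\sigma^2}$. The translates $\Omega'_Q+v_Q\subseteq\Omega_Q$ are disjoint, and $\mathcal E_i$ holds on each of them. This proves (6).

From now on, fix a draw for which all of $\mathcal E_1,\dots,\mathcal E_r$ hold.

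**The draw is valid.** All entries are at most $1+\nu$ in absolute value. Suppose $v_i(e)=1$, so that $|W_i(e)-1|\le\nu$. Then $e$ was not used in phase $i$, which gives $|W_j(e)|\le2\nu$ for $j<i$. It is used in all later phases, which gives $v_j(e)=0$ and $|W_j(e)|\le\nu$ for $j>i$. Thus $e\in P_i$, and $|P_i|\ge m$.

**The simulation agrees with the real run.** Let $S$ be a small query of phase $i$. For every $j\ge i$,
$$|z_j(S)|\le\frac{\nu M+5\sqrt M\ln n}K\le2\theta,\tag{7}$$
because $K\ge25\theta^{-3}\ln^2n$. Since $4\theta\le\Delta/2$, the terms of $\pi$ with index $j>i$ vanish at both $z(S)$ and $z^{(i)}(S)$. The other terms are identical at the two points, so $F_i(S)=F_r(S)$. This equality also holds when $S$ is not small, since both minima then equal $1-\theta$.

The simulated queries are now fixed, while $O_1$ and $O_2$ are still random. Take a union bound over $\ell$-element subsets. A small query contains at least $\ell$ elements of $O_1$ with probability at most
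$$\Big(\frac{eM}\ell\cdot\frac Km\Big)^\ell=(e/6)^\ell\le2^{-\ell}.$$
Likewise, a query with $|S\cap N_2|\le k\ln k$ contains at least $\ell$ elements of $O_2$ with probability at most $\big(ek^2\ln k/(\ell n_2)\big)^\ell\le2^{-\ell}$, as $n\ge k^3$.

So with probability at least $1-2n^22^{-\ell}\ge1/2$, Lemma 7 and the definition of $f_2$ give $f(S)=F_r(S)$ for every simulated query. In that case the run on $f$ coincides with the simulated run.

**The output is poor.** Let $S$ be the output and $t=|S\cap N_1|/K$. We claim that
$$E(z(S))+\frac te\ge\frac2e+\frac\rho4.\tag{8}$$
If $t\notin[1/2,3]$, this follows from $e^{-t}+t/e\ge2/e+1/20$.

Otherwise $S$ is a small query of phase $r$. By (7), the $r$ differences appearing in $\pi$ sum to $t/r-z_r(S)\ge1/(4r)=r\Delta$. One of them is at least $\Delta$, so $\pi(z(S))\ge\rho$. The minimum of $(1+\rho)e^{-t}+t/e$ over $t$ is $(2+\ln(1+\rho))/e\ge2/e+\rho/4$, which proves (8).

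We also have $\bar f_2(S\cap N_2)\le(1-2/e)k_2+|S\cap N_2|/e$. Together with (8) and $|S|\le k$, this gives
$$f(S)\le(1-1/e)k-\rho K/4.$$
On the other hand, (5) and $\varepsilon k<\ell\le\rho K/8$ give
$$(1-1/e-\varepsilon)\mathrm{OPT}\ge(1-1/e)k-\varepsilon k-\rho K/8>(1-1/e)k-\rho K/4.$$

By (6), the algorithm therefore fails with probability at least
$$\tfrac12\Big(\tfrac14e^{-2m/\sigma^2}\Big)^r=\tfrac12\,4^{-r}\exp\big(-12\,rm\,\theta^{-4}\ln n\big).$$
Since $rm\theta^{-4}\le\lambda^{O(1)}(\varepsilon k+\ln^2n)$, this is at least the stated bound when $C$ is large enough. □
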